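# Multiplicative deconvolution without assumptions on the error density: an analytic ridge approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a density on $\mathbb R_+$ from a sample corrupted by multiplicative errors with a known but arbitrary density $g$. The errors need not have any moment, and the Mellin transform of $g$ may vanish on intervals or outside a bounded set. We continue the denominator of the ridge estimator analytically to a strip. The resulting estimator is consistent for every $g$ and every development point $c\neq1$, which includes the ordinary integrated squared error. Its risk over Mellin-Sobolev ellipsoids is governed by an explicit frequency, the *horizon* of $g$. Under mild conditions, a lower bound with the same leading constant shows that the horizon determines the minimax risk up to a power of the sample size. We obtain the exact worst-case risk, a necessary and sufficient condition for polynomial rates, and a minimax exponent which equals a harmonic measure. A data-driven estimator attains these results. For $c=1$, uniform consistency is possible exactly when the zeros of the Mellin transform of $g$ are nowhere dense.

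*Keywords:* Density estimation, multiplicative measurement errors, Mellin transform, ridge estimator, harmonic measure, minimax theory, adaptation

*MSC 2020:* Primary 62G05; secondary 62G07, 62C20, 30B40

## 1. Introduction

Let $X$ and $U$ be independent positive random variables. The density $g$ of $U$ is known, and we wish to recover the density $f$ of $X$ from i.i.d. copies $Y_1,\dots,Y_n$ of $Y=XU$. The loss is the squared norm of $\mathbb L^2(\mathbb R_+,x^{2c-1})$ for a given $c\in\mathbb R$.

Brenner Miguel [4] brought the ridge estimator to this model in order to weaken the conditions on $g$. He proved consistency when $Y^{2(c-1)}$ is integrable and the Mellin transform of $g$ satisfies
$$\lambda(\{t:\mathcal M_c[g](t)=0\})=0,\tag*{[G-1]}$$
where $\lambda$ is the Lebesgue measure. He obtained rates under the much stronger assumption **[G1]** that $|\mathcal M_c[g](t)|\asymp(1+|t|)^{-\gamma}$. Two questions remain. What has to be assumed about $g$ at all, and what accuracy does a given $g$ permit?

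We show that for $c\ne1$ nothing has to be assumed. The moment $\mathbb E(X^{2(c-1)})$, which is already bounded in the ellipsoids $\mathbb D^s_c(L)$ of [4], makes the Mellin transform of $f$ analytic in a strip. Frequencies destroyed by the errors can therefore be recovered from their neighbours. Our main result quantifies this. Up to a constant factor in $\log n$, the frequencies in $[-k,k]$ can be recovered as soon as, and only when,
$$\log n\ \ge\ \exp\Big(\frac{\pi d}{2|c-1|}\Big)\log k .$$
Here $d$ is the largest distance from such a frequency to the set where $|\mathcal M_1[g]|$ exceeds a negative power of $n$. Corollary 1 gives the precise statement and its two mild conditions. For the minimax risk $\mathcal R_n$ over $\mathbb D_c^s(L)$ we obtain the following.

- For every $g$ we have $\mathcal R_n\le(1+o(1))\frac L{2\pi}\big(\frac{2|c-1|}{\pi}\log\log n\big)^{-2s}$, with equality for some $g$.
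- The risk decays polynomially exactly when $|\mathcal M_1[g]|$ is polynomially large on a fixed fraction of each window of some fixed length. For the necessity we assume that $\log U$ has all moments.
- For errors with a bounded spectral gap and smooth enough $f$, we have $\mathcal R_n=n^{-\theta+o(1)}$, where $\theta$ is a harmonic measure.

### 1.1. Related works

Mellin methods for this model are developed in [2, 5], and for unknown errors in [6]. These estimators divide by the transform of $g$ along a single vertical line. In additive deconvolution, consistency at each fixed density under weak conditions is treated in [8, 15]. Rates for transforms with isolated, periodically arranged zeros are derived in [13, 3, 12].

The closest earlier work is that of Meister [14]. He extrapolates the Fourier transform of a compactly supported density from a neighbourhood of the origin and obtains logarithmic rates. Analytic continuation is also used in [11], for unknown multivariate noise. Both works concern entire transforms. Here the target has a single moment, and the bounds follow the whole profile of $|\mathcal M_1[g]|$.

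Our estimator is a statistical version of the Carleman–Goluzin–Krylov formula, see [1]. The exponential loss of accuracy of analytic continuation along a strip is known in numerical analysis [17]. Extremal problems for analytic functions yield rates for linear functionals in [16], and two hypotheses yield sharp constants under dominating bias in [7].

### 1.2. Organisation

The remainder of Section 1 constructs the estimator. Section 2 contains the upper and lower bounds and their consequences, and Section 3 the data-driven procedure. The proofs are collected in the Appendix.

### 1.3. The analytic ridge estimator

**Mellin transform.** We write $\mathcal M_c[h](t):=\int_0^\infty x^{c-1+it}h(x)dx$ and recall Plancherel's identity
$$\|h\|^2_{x^{2c-1}}:=\int_0^\infty|h(x)|^2x^{2c-1}dx=\frac1{2\pi}\int_{\mathbb R}|\mathcal M_c[h](t)|^2dt .$$
The transform $\varphi:=\mathcal M_1[g]$ always exists, since it is the characteristic function of $\log U$. The empirical transform $\widehat{\mathcal M}(u):=n^{-1}\sum_jY_j^{iu}$ has mean $\mathcal M_1[f](u)\varphi(u)$ and variance at most $1/n$.

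Passing to $1/X$ and $1/U$ replaces $c$ by $2-c$ and preserves the loss, the function classes below and $|\varphi|$. Except in Section 2.5 we therefore assume $c>1$, and we put
$$a:=|c-1|,\qquad \nu:=\frac{\pi}{2a}.$$
If $m:=\mathbb E(X^{2(c-1)})<\infty$, then $F(z):=\mathbb E(X^z)$ is bounded and continuous on the strip $0\le\operatorname{Re}z\le2a$ and analytic inside. The data carry information on the left edge, $m$ bounds $|F|$ on the right edge, and our target is $F(a+it)=\mathcal M_c[f](t)$.

**Poisson kernel.** A bounded analytic function $G$ on the open strip has boundary values almost everywhere, and
$$G(a+it)=\int_{\mathbb R}\big(G(iu)+G(2a+iu)\big)P(t-u)\,du,\qquad P(u):=\frac1{4a\cosh(\nu u)}.\tag{1}$$
This is the Poisson formula of the disc [10, Ch. I–II] after a conformal map. We have
$$\int_{\mathbb R} P=\frac12,\qquad \frac{e^{-\nu|u|}}{4a}\le P(u)\le\frac{e^{-\nu|u|}}{2a},\qquad P(u+v)\le e^{\nu|v|}P(u).\tag{2}$$
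For a continuous, compactly supported $w\ge0$ let
$$H_w(z):=\int_{\mathbb R}S(z-iu)w(u)\,du,\qquad S(z):=\frac1{4a}\cot\frac{\pi z}{4a}.$$
The real part of $S$ is the Poisson kernel of the left edge. Hence $\operatorname{Re}H_w$ is bounded and nonnegative, equals $w$ on the left edge and vanishes on the right edge. On the middle line it equals $P\star w$, where $\star$ denotes additive convolution.

**Analytic ridge estimator.** For $N\ge1$, the ridge method regularises by replacing $|\varphi|$ with $\max(|\varphi|,1/N)$. We continue this quantity into the strip. Put
$$w_N:=\log\max(1,N|\varphi|),\qquad Q_N:=\exp(H_{w_N}),\qquad E_N:=\{u:|\varphi(u)|\ge1/N\}.$$
The function $w_N$ has compact support by the Riemann–Lebesgue lemma. The modulus of $Q_N$ is $\max(1,N|\varphi|)$ on the left edge, $1$ on the right edge and $e^{\Lambda_N}$ on the middle line, where
$$\Lambda_N(t):=\int_{\mathbb R}\log\max(1,N|\varphi(u)|)\,P(t-u)\,du .$$
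We define
$$\widehat F_N(t):=\frac1{Q_N(a+it)}\int_{E_N}Q_N(iu)\frac{\widehat{\mathcal M}(u)}{\varphi(u)}P(t-u)\,du,\qquad \widehat f_k(x):=\frac1{2\pi}\int_{-k}^kx^{-c-it}\widehat F_{\sqrt n}(t)\,dt .$$
Neither $\mathcal M_c[g]$ nor any moment of $U$ enters this definition.

## 2. Minimax theory

### 2.1. General consistency

Since $|\varphi|\le1$ everywhere and $|\varphi|\ge1/2$ near the origin, there is $c_g>0$ such that, for $K\ge1$,
$$\Lambda_{N^K}\ge K\Lambda_N,\qquad\Lambda_N(t)\ge c_g\,e^{-\nu|t|}\log(N/2).\tag{3}$$
We define the *horizon* $k_N$ as the unique $k\ge1$ with
$$\min_{|t|\le k}\Lambda_N(t)=\log k .$$
It exists because the left side is continuous, nonnegative and nonincreasing in $k$. By (3), $k_N\to\infty$ as $N\to\infty$.

**Proposition 1.** *Let $c\ne1$, $f\in\mathbb L^2(\mathbb R_+,x^{2c-1})$ and $m<\infty$. For every error density $g$ and every $k>0$,*
$$\mathbb E\|\widehat f_k-f\|^2_{x^{2c-1}}\le\frac1{2\pi}\int_{|t|>k}|\mathcal M_c[f](t)|^2dt+\frac{(1+m/2)^2}{2\pi}\int_{-k}^ke^{-2\Lambda_{\sqrt n}(t)}dt .$$
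*For $k=k_{n^{1/4}}$ the right side tends to zero.*

### 2.2. Noise assumption

Our general upper bound needs no assumption on $g$. The lower bound needs only
$$\mathbb E|\log U|^\alpha<\infty\quad\text{for some }\alpha\in(0,1].\tag*{[G2]}$$
It involves a slightly blurred version of $|\varphi|$. Let $\Lambda_{N,h}$ be defined like $\Lambda_N$, with $|\varphi(u)|$ replaced by $\varphi_h(u):=\max_{|v|\le h}|\varphi(u+v)|$. Given $s>0$, let $\bar k_N$ be the unique $k\ge1$ with
$$\min_{|t|\le k}\Lambda_{N,h}(t)=\log k,\qquad h=k^{-s/5}.$$

Both horizons can be compared with a geometric one. Put $d_N(k):=\max_{|t|\le k}\operatorname{dist}(t,E_N)$, and let $k^\circ_N$ be the unique $k\ge1$ with
$$e^{\nu d_N(k)}\log k=\log N .$$
All three horizons are nondecreasing in $N$. They are equivalent unless $|\varphi|$ has extremely thin isolated peaks. This is excluded by the existence of $A\ge1$ such that
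$$\lambda\big(\{v:|v-u|\le A,\ |\varphi(v)|\ge(|\varphi(u)|/2)^A\}\big)\ge1/A\quad\text{for all }u\in\mathbb R.\tag*{[G3]}$$

**Proposition 2.** *Let $N\ge2$. For every $g$ we have $k_N\le\bar k_N\le k^\circ_{N^C}$ with $C=e^\nu$. Under* **[G3]** *we also have $k_N^\circ\le k_{N^{C'}}$, where $C'$ depends only on $A$ and $c$.*

Assumption **[G3]** imposes no rate of decay and allows large zero sets. It holds in each of the following cases.

1. $\varphi$ has compact support. Take $v$ near the origin.
2. $|\varphi(t)|\asymp r_1(t)r_2(|t|)$ with $r_1\ge0$ continuous and periodic and $r_2$ nonincreasing. Take $v$ in the adjacent period towards the origin.
3. $\mathbb E(U^\eta+U^{-\eta})<\infty$ for some $\eta>0$. Then $\varphi$ is bounded and analytic in a horizontal strip. The two-constants theorem gives $C,\vartheta>0$ such that $|\varphi(u)|\le C\sup_J|\varphi|^\vartheta$ for every closed $J\subset[u-1,u+1]$ with $\lambda(J)\ge1$. Apply this to the sublevel sets of $|\varphi|$.

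**Remark 1** (Errors with spectral gaps). The function $(1-|t|)_+\cos t$ is the characteristic function of an average of two shifted Fejér densities, and this average is of exact order $(1+v^2)^{-1}$. Let $\psi\ge0$ be even, integrable and absolutely continuous, with $\psi=0$ on $[-1,1]$ and $\psi'$ of bounded variation. Its inverse Fourier transform is $O((1+v^2)^{-1})$. Hence, for small $\epsilon>0$,
$$\varphi(t)=(1-|t|)_+\cos t+\epsilon\psi(t)$$
belongs to an error density satisfying **[G2]**. Any symmetric closed subset of $\{|t|\ge1\}$ containing $\pm1$ is the zero set of such a $\varphi$.

### 2.3. The Mellin-Sobolev space

For $s,L>0$ we use the ellipsoids of [4],
$$\mathbb D_c^s(L):=\Big\{f\text{ density}:\ \int_{\mathbb R}(1+t^2)^s|\mathcal M_c[f](t)|^2dt\le L,\ \ \mathbb E(X^{2(c-1)})\le L\Big\}.$$
The minimax risk is $\mathcal R_n:=\inf_{\widehat f}\sup_{f\in\mathbb D^s_c(L)}\mathbb E\|\widehat f-f\|^2_{x^{2c-1}}$, where the infimum is over all estimators.

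**Theorem 1** (Upper bound over $\mathbb D^s_c(L)$). *Let $c\neq1$ and $s,L>0$. For every error density $g$, the choice $k=k_N$ with $N=n^{1/(2s+2)}$ gives*
$$\sup_{f\in\mathbb D_c^s(L)}\mathbb E\|\widehat f_k-f\|^2_{x^{2c-1}}\le\frac L{2\pi}k^{-2s}+\frac{(1+L/2)^2}{\pi}k^{-2s-1}.$$

**Theorem 2** (Lower bound over $\mathbb D^s_c(L)$). *Let $c\ne1$ and $s,L>0$, and assume* **[G2]**. *There is $C=C(s,c,\alpha)$ such that*
$$\mathcal R_n\ge(1-o(1))\frac L{2\pi}\,\big(\bar k_{n^C}\big)^{-2s}.$$

Together with Proposition 2, these theorems give our main conclusion.

**Corollary 1** (Minimax risk). *Let $c\ne1$ and $s,L>0$. Under* **[G2]** *and* **[G3]** *there is $C\ge1$ such that*
$$(1-o(1))\frac L{2\pi}\big(k^\circ_{n^{C}}\big)^{-2s}\le\mathcal R_n\le(1+o(1))\frac L{2\pi}\big(k^\circ_{n^{1/C}}\big)^{-2s}.$$

The power $C$ does not affect logarithmic rates. For log-stable errors, $|\varphi(t)|=e^{-|t|^\rho}$ with $\rho<2$, we get $\mathcal R_n\asymp(\log n)^{-2s/\rho}$, although $\mathcal M_c[g]$ need not exist. Periodic gaps in $\varphi$ leave this rate unchanged.

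Growing gaps, in contrast, can determine the rate. In Remark 1, let $\psi$ consist of bumps of a fixed shape and of height $|t|^{-2}$, separated near $t$ by gaps of length $(\tau+o(1))\log|t|$. Then $\mathcal R_n=(\log n)^{-8s|c-1|/(\pi\tau)+o(1)}$.

In the worst case, $C$ does not even affect the constant.

**Corollary 2** (Worst case). *Let $c\ne1$ and $s,L>0$. For every error density,*
$$\limsup_{n\to\infty}\,(\log\log n)^{2s}\,\mathcal R_n\le\frac L{2\pi}\Big(\frac\pi{2|c-1|}\Big)^{2s}.$$
*If $\varphi$ has compact support and* **[G2]** *holds, the limit exists and equals the right side.*

At the other end of the scale, we can identify the errors which allow a polynomial rate.

**Corollary 3** (Polynomial rates). *Let $c\ne1$ and $s,L>0$. If there is $A\ge2$ with*
$$\lambda\big(\{u:|u-t|\le A,\ |\varphi(u)|\ge t^{-A}\}\big)\ge1/A\quad\text{for all }t\ge A,\tag*{[G4]}$$
*then $\mathcal R_n=O(n^{-\epsilon})$ for some $\epsilon>0$. If all moments of $\log U$ are finite, the converse holds too.*

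Corollary 3 does not require **[G3]**, and the criterion does not depend on $s$, $L$ or $c\neq1$. It resembles Ehrenpreis' condition of slow decrease for convolution equations [9].

### 2.4. The price of a spectral gap

In [4], a transform which vanishes on an open set serves as the example of inconsistency. We now compute the exact exponent in this situation. Let $Z:=\{u:\varphi(u)=0\}$ and
$$\theta:=\inf_{t\in\mathbb R}\int_{\mathbb R\setminus Z}P(t-u)\,du .$$
This is the smallest harmonic measure of the surviving frequencies, seen from the middle line. If $Z$ is compact with $\lambda(Z)>0$, the infimum is attained and $0<\theta<1/2$.

**Theorem 3** (Exact exponent). *Let $c\ne1$, $L>0$, $\lambda(Z)>0$ and $\lambda(\partial Z)=0$. Assume that $|\varphi(t)|\ge c_1|t|^{-\gamma}$ for large $|t|$ and that $\mathbb P(v\le\log U\le v+1)\asymp(1+|v|)^{-\beta}$, where $c_1,\gamma>0$ and $\beta>1$. Then, for all $s\ge(1+\gamma)\theta/(1-2\theta)$,*
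$$\mathcal R_n=n^{-\theta+o(1)},$$
*and $\widehat f_k$ with $k=n^{\theta/(2s)}$ attains this rate. The lower bound holds for every $s>0$.*

The choice $\psi(t)=(|t|-b)_+/(1+t^4)$ with $b>1$ in Remark 1 satisfies these assumptions, with $Z=\{1\le|t|\le b\}$.

### 2.5. The development point $c=1$

For $c=1$ the strip collapses to a line, and a condition on $g$ becomes necessary. The familiar identifiability condition turns out to be sufficient even for uniform consistency.

**Theorem 4.** *Let $c=1$, $s>0$ and $L\ge1$. Then $\mathcal R_n\to0$ if and only if $Z$ has empty interior.*

By Remark 1, this condition is strictly weaker than **[G-1]**. The ridge estimator of [4] cannot cover the difference, since its loss is at least $(2\pi)^{-1}\int_Z|\mathcal M_1[f]|^2$.

## 3. Data-driven method

The cut-offs in Theorems 1 and 3 depend on the unknown $s$. Since the error of $\widehat F_N(t)$ has the known size $e^{-\Lambda_N(t)}$, we can replace the cut-off by soft thresholding. For $n\ge3$, $N:=\sqrt n/\log n$ and $B>0$ put
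$$\check f(x):=\frac1{2\pi}\int_{-n}^nx^{-c-it}\,\widehat F_N(t)\Big(1-\frac{Be^{-\Lambda_N(t)}}{|\widehat F_N(t)|}\Big)_+dt .$$

**Theorem 5.** *Let $c\neq1$, $f\in\mathbb L^2(\mathbb R_+,x^{2c-1})$ and $B\ge e^\nu+(1+m)/2$. For every error density, with probability at least $1-(2n+1)e^{-(\log n)^2/2}$,*
$$\|\check f-f\|^2_{x^{2c-1}}\le\inf_{0\le k\le n}\Big(\frac1{2\pi}\int_{|t|>k}|\mathcal M_c[f](t)|^2dt+\frac{2B^2}\pi\int_{-k}^ke^{-2\Lambda_N(t)}dt\Big).$$

A slowly growing $B$ removes the dependence on $m$.

**Corollary 4.** *Let $c\ne1$ and $B=\log\log n$, and let $g$ be any error density. Then $\|\check f-f\|_{x^{2c-1}}\to0$ almost surely for every $f\in\mathbb L^2(\mathbb R_+,x^{2c-1})$ with $m<\infty$. Moreover, for all $s,L>0$,*
$$\sup_{f\in\mathbb D^s_c(L)}\mathbb E\|\check f-f\|^2_{x^{2c-1}}\le(1+o(1))\frac L{2\pi}\big(k_{n^{1/(3s+6)}}\big)^{-2s}.$$
*The estimator $\check f$ attains the upper bounds of Corollaries 1–3 and of Theorem 3.*

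## Conclusion

Uniformly consistent estimation over Mellin-Sobolev ellipsoids requires no assumption on the error density when $c\ne1$. For $c=1$ it requires exactly that the zeros of $\varphi$ be nowhere dense. For $c\neq1$, under **[G2]** and **[G3]**, the horizon determines the minimax risk up to a power of the sample size. This gives the exact order of logarithmic rates and the exact constant in the worst case.

In the polynomial regime we determine the exponent only in the setting of Theorem 3. Our risk bound never falls below the order $n^{-1/2}$, so under **[G1]** and the moment conditions of [4] the ordinary ridge estimator remains the better choice.

## Appendix A. Preliminary

The lower bounds are proved in logarithmic coordinates. Let $q$ be the density of $\log U$ and let
$$p_*(v):=\frac1{(1+v^2)(1+e^{2av})}.$$
For a function $\delta$ with $|\delta|\lesssim p_*$ we write $\mathcal L\delta(z):=\int e^{zv}\delta(v)dv$ and
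$$\|\delta\|^2:=\int|\delta(v)|^2e^{2av}dv=\frac1{2\pi}\int|\mathcal L\delta(a+iy)|^2dy,\qquad|\delta|_s^2:=\int(1+y^2)^s|\mathcal L\delta(a+iy)|^2dy .$$
Under the correspondence $f(x)=p(\log x)/x$ these are the loss and the Mellin-Sobolev norm. The symbol $\lesssim$ hides constants which do not depend on $n$.

**Lemma 1** (Two hypotheses). *For $\eta\in(0,1)$ there is a density $p_0\asymp p_*$ with the following property. If $\delta$ is real, $\int\delta=0$, $|\delta|\le p_0$ and $|\delta|_s\le(1-\eta)\sqrt L$, then*
$$\mathcal R_n\ge(1-\Delta)\|\delta\|^2,\qquad\Delta:=\min\Big\{n\int|\delta\star q|,\ \Big(2n\int\frac{(\delta\star q)^2}{p_0\star q}\Big)^{1/2}\Big\}.$$

*Proof.* The function $e^{av}p_*(v)$ is a Schwartz function and $e^{2av}p_*(v)$ is integrable. Take $p_0:=p_*(\cdot+T)/\int p_*$. The shift multiplies the transform by $e^{-zT}$, so for large $T$ we have $|p_0|_s\le\eta\sqrt L$ and $\mathcal Lp_0(2a)\le L/2$. Then $p_0\pm\delta$ correspond to densities $f_\pm\in\mathbb D^s_c(L)$.

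For any estimator, the losses at $f_+$ and $f_-$ add up to at least $2\|\delta\|^2$. Integrating against the minimum of the two sample laws gives $\mathcal R_n\ge(1-\mathrm{TV})\|\delta\|^2$, where $\mathrm{TV}$ is their total variation distance. For one observation, the total variation distance is $\int|\delta\star q|$, and the squared Hellinger distance is at most $2\int(\delta\star q)^2/(p_0\star q)$. Both are subadditive over products, and the Hellinger distance dominates the total variation distance. Hence $\mathrm{TV}\le\Delta$. ∎

Fix a smooth probability density $\rho$ supported in $[-1,1]$, and let $\rho_h:=h^{-1}\rho(\cdot/h)$.

**Lemma 2** (Perturbations). *Let $w\ge0$ be bounded and measurable with compact support, and let $h\in(0,1]$ and $t\in\mathbb R$. Put $\ell:=(P\star w)(t)$ and $\widetilde w:=\rho_h\star w$. There is a complex function $\delta$ with $\int\delta=0$ such that, with $D:=\mathcal L\delta$,*

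(i) $|\delta|\lesssim h^{-4}(1+\ell)^2p_*$,

(ii) $|D^{(j)}(iy)|\lesssim h^{-2j}(1+\ell)^j\exp\big(-(y-t)^2/2-\widetilde w(y)\big)$ *for $j\ge0$,*

(iii) $\exp\big(-(y-t)^2-e^{\nu(|y-t|+h)}\ell\big)\lesssim|D(a+iy)|\le\exp\big(-(y-t)^2\big)$.

*The constants depend only on $a$, $\rho$ and $j$.*

*Proof.* Let $S_h:=H_{\rho_h}$. We claim that $S_h$ is smooth on the closed strip and that, for $j\ge1$,
$$|S_h^{(j)}(x+iy)|\lesssim h^{-j-1}e^{-\nu|y|}.\tag{4}$$
The derivative $S^{(j)}$ is $\sin^{-2}(\pi z/4a)$ times a polynomial in $\cot(\pi z/4a)$. It is therefore $O(e^{-\nu|y|})$ for $|y|\ge1$, which gives (4) for $|y|\ge2$.

For $|y|\le2$, note that $S(z)-1/(\pi z)$ is analytic in a neighbourhood of the closed strip. The singular part contributes $(\pi h)^{-1}C_\rho(z/h)$ to $S_h$, where
$$C_\rho(z):=\int\frac{\rho(u)}{z-iu}du=\int_0^\infty e^{-z\xi}\Big(\int\rho(u)e^{iu\xi}du\Big)d\xi .$$
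The inner integral decays rapidly in $\xi$, so every derivative of $C_\rho$ is bounded and continuous on $\operatorname{Re}z\ge0$. This proves (4).

Put $H:=H_{\widetilde w}=\int S_h(\cdot-iu)w(u)du$. By (4) and (2), for $j\ge1$,
$$|H^{(j)}(x+iy)|\lesssim h^{-2j}(P\star w)(y)\le h^{-2j}\ell\, e^{\nu|y-t|}.$$
Now define
$$D(z):=\frac z{z+1}\exp\big((z-a-it)^2-H(z)\big).$$
When we differentiate, half of the Gaussian factor absorbs all polynomial and exponential growth in $|y-t|$. Thus
$$|D^{(j)}(x+iy)|\lesssim h^{-2j}(1+\ell)^j\exp\big(-(y-t)^2/2-\operatorname{Re}H(x+iy)\big).\tag{5}$$
For $x=0$ this is (ii). Claim (iii) follows from $0\le\operatorname{Re}H(a+iy)=(P\star\widetilde w)(y)\le e^{\nu(|y-t|+h)}\ell$.

Finally, let $\delta(v):=(2\pi)^{-1}\int e^{-(x+iy)v}D(x+iy)dy$. By Cauchy's theorem this does not depend on $x\in[0,2a]$. We integrate by parts twice for $x=0$ and for $x=2a$. Then (5) and $\operatorname{Re}H\ge0$ give (i). Fourier inversion gives $\mathcal L\delta=D$, and $\int\delta=D(0)=0$. ∎

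Given such a $\delta$, let $\delta_1$ be whichever of $\operatorname{Re}\delta$ and $\operatorname{Im}\delta$ has the larger norm $\|\cdot\|$. Then $\int\delta_1=0$ and
$$\|\delta_1\|^2\ge\tfrac12\|\delta\|^2,\quad|\delta_1|\le|\delta|,\quad|\delta_1\star q|\le|\delta\star q|,\quad|\mathcal L\delta_1(a+iy)|\le\max_\pm|D(a\pm iy)|.\tag{6}$$

## Appendix B. Proofs of Section 2

**Proof of Proposition 1.** Apply (1) to $FQ_N$. On the left edge we have $|Q_N/\varphi|=N$ on $E_N$ and $|FQ_N|\le1$ outside $E_N$. On the right edge, $|FQ_N|\le m$. Hence
$$|\widehat F_N(t)-\mathcal M_c[f](t)|\le e^{-\Lambda_N(t)}\Big(N\xi(t)+\frac{1+m}2\Big),\tag{7}$$
where
$$\xi(t):=\int|\widehat{\mathcal M}(u)-\mathbb E\widehat{\mathcal M}(u)|\,P(t-u)\,du .$$
Minkowski's inequality gives $\mathbb E\xi(t)^2\le1/(4n)$. For $N=\sqrt n$, the mean squared error at $t$ is thus at most $(1+m/2)^2e^{-2\Lambda_N(t)}$. Plancherel's identity yields the risk bound.

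For $k=k_{n^{1/4}}$, (3) gives $\Lambda_{\sqrt n}\ge2\log k$ on $[-k,k]$. Since $k\to\infty$, both terms tend to zero. ∎

**Proof of Proposition 2.** The inequality $k_N\le\bar k_N$ follows from $|\varphi|\le\varphi_h$.

Let $d=\operatorname{dist}(t,E_N)$ and $h\le1$. The function $\log\max(1,N\varphi_h)$ is at most $\log N$ and vanishes at distance less than $d-1$ from $t$. By (2), $\Lambda_{N,h}(t)\le Ce^{-\nu d}\log N$ with $C=e^\nu$. For $k=\bar k_N$ this gives $e^{\nu d_N(k)}\log k\le\log N^C$. As $d_{N^C}\le d_N$, we conclude that $k\le k^\circ_{N^C}$.

Now assume **[G3]**, and let $k=k_N^\circ$ and $|t|\le k$. There is $u\in E_N$ with $|u-t|\le d_N(k)$. On a subset of $[u-A,u+A]$ of measure at least $1/A$ we have $|\varphi|\ge N^{-2A}$. Therefore
$$\Lambda_{N^{2A+1}}(t)\ge\frac{e^{-\nu(A+d_N(k))}}{4aA}\log N=\frac{e^{-\nu A}}{4aA}\log k .$$
By (3), $\Lambda_{N^{C'}}\ge\log k$ on $[-k,k]$ for $C'=(2A+1)\max(1,4aAe^{\nu A})$. Hence $k\le k_{N^{C'}}$. ∎

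**Proof of Theorem 1.** By (3), $\Lambda_{\sqrt n}\ge(s+1)\Lambda_N\ge(s+1)\log k$ on $[-k,k]$. The second integral in Proposition 1 is thus at most $2k^{-2s-1}$. The first is at most $Lk^{-2s}$. ∎

**Proof of Theorem 2.** Fix $\eta\in(0,1/2)$ and take $p_0$ from Lemma 1. Put
$$\epsilon:=\min(1,se^{-2\nu}/10),\qquad C:=\frac4{\epsilon\alpha},\qquad N:=n^C,\qquad k:=\bar k_N,\qquad h:=k^{-s/5}.$$
Then $k\to\infty$, and there is $t\in[-k,k]$ with $\Lambda_{N,h}(t)=\log k$. We apply Lemma 2 with $w=\epsilon\log\max(1,N\varphi_h)$, so that $\ell=\epsilon\log k$. By (iii), $|D(a+iy)|\gtrsim k^{-s/10}$ for $|y-t|\le1$. Hence $\|\delta_1\|\gtrsim k^{-s/10}$. We shall apply Lemma 1 to
$$\delta_2:=(1-2\eta)\Big(\frac L{2\pi}\Big)^{1/2}k^{-s}\frac{\delta_1}{\|\delta_1\|}.$$

*Positivity.* By (i), $|\delta_2|\lesssim k^{-s+s/10+4s/5}(1+\log k)^2p_*$. The factor in front of $p_*$ tends to zero, so $|\delta_2|\le p_0$ for large $n$.

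*Smoothness.* By (iii) and (6), the frequencies $|y|>k+\sqrt k$ contribute $O(e^{-k})$ to $|\delta_1|_s^2$. Thus $|\delta_1|_s^2\le(1+o(1))2\pi k^{2s}\|\delta_1\|^2$, and $|\delta_2|_s\le(1-\eta)\sqrt L$ for large $n$.

*Distance.* Since $\varphi_h(y-v)\ge|\varphi(y)|$ for $|v|\le h$, we have $\widetilde w\ge\epsilon\log\max(1,N|\varphi|)$. Therefore
$$|\varphi|e^{-\widetilde w}\le|\varphi|^\epsilon e^{-\widetilde w}\le N^{-\epsilon}.$$
The factor $k^{-s}/\|\delta_1\|$ is bounded, so (ii) and Plancherel's identity give $\int(\delta_2\star q)^2\lesssim N^{-2\epsilon}$. Moreover $|\delta_2\star q|\le p_0\star q$, and by **[G2]** the mass of $p_0\star q$ outside $[-T,T]$ is $O(T^{-\alpha})$. With $T=N^\epsilon$, the Cauchy–Schwarz inequality yields
$$\int|\delta_2\star q|\lesssim T^{1/2}N^{-\epsilon}+T^{-\alpha}\lesssim N^{-\epsilon\alpha/2}=n^{-2}.$$

Lemma 1 now gives $\mathcal R_n\ge(1-o(1))(1-2\eta)^2Lk^{-2s}/(2\pi)$. Since $C$ does not depend on $\eta$, we may let $\eta\to0$. ∎

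**Proof of Corollary 2.** By (3), $\log k_N\ge c_ge^{-\nu k_N}\log(N/2)$. Hence $\nu k_N\ge(1-o(1))\log\log N$, and Theorem 1 gives the first claim.

If $\varphi$ vanishes outside $[-R,R]$, then $d_N(k)\ge k-R$. Thus $\nu k_N^\circ\le\log\log N+\nu R$ for large $N$. Proposition 2 and Theorem 2 give the matching lower bound. ∎

**Proof of Corollary 3.** Assume **[G4]**, and let $k\ge A$ and $N=k^{A+1}$. For $A\le|t|\le k$, **[G4]** and (2) give $\Lambda_N(t)\gtrsim\log k$. For $|t|\le A$ the same follows from (3). By (3) again, there is a constant $K$ with $k_{N^K}\ge k$ for all $k\ge A$. Theorem 1 then gives a polynomial rate.

Conversely, suppose that $\mathcal R_n=O(n^{-\epsilon})$. By Theorem 2 and monotonicity, there is $b>0$ with $\bar k_N\ge N^{1/b}$ for all large $N$. For large $t$ put $N=t^b$ and $h=t^{-s/5}$. Then $t\le\bar k_N$, so $\Lambda_{N,h}(t)\ge\log t$.

The function $\log\max(1,N\varphi_h)$ is at most $b\log t$ and vanishes outside $E':=E_N+[-h,h]$. Hence $\int_{E'}P(t-u)du\ge1/b$. By (2) there are $A_0,c_0>0$, independent of $t$, with
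$$\lambda(E'\cap[t-A_0,t+A_0])\ge c_0 .$$
Choose a maximal family $u_1,\dots,u_J$ in $E_N\cap[t-A_0-1,t+A_0+1]$ with mutual distances greater than $2h$. The intervals $I_j:=[u_j-h,u_j+h]$ are disjoint, and maximality gives $6hJ\ge c_0$.

Fix an integer $r$ with $rs/5\ge b+2$. All derivatives of $\varphi$ are bounded. On $I_j$, the function $\varphi$ therefore differs by $O(t^{-b-2})$ from its Taylor polynomial $T_j$ of degree $r-1$ at $u_j$, and $|T_j(u_j)|\ge t^{-b}$. By Remez's inequality, the maximum modulus of a real polynomial of degree at most $r$ on an interval is at most $8^r$ times its supremum on any subset of half the length. We apply this to the real part of a unimodular multiple of $T_j$. It follows that $|T_j|\ge8^{-r}t^{-b}/2$ on at least half of $I_j$.

For large $t$ we thus have $|\varphi|\ge t^{-b-1}$ on a subset of $[t-A_0-2,t+A_0+2]$ of measure at least $hJ\ge c_0/6$. This gives **[G4]** for $A$ large enough. ∎

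**Proof of Theorem 3.** *Upper bound.* Let $N=n^{1/2+o(1)}$, $k=n^{\theta/(2s)}$ and $\eta\in(0,1/2)$. Choose $T$ such that $\int_{-T}^TP\ge1/2-\eta$ and $|\varphi(u)|\ge c_1|u|^{-\gamma}$ for $|u|\ge T$. For $2T\le|t|\le k$,
$$\Lambda_N(t)\ge(1/2-\eta)\log\big(c_1N(2k)^{-\gamma}\big).$$
As $N\to\infty$, the ratio $\Lambda_N(t)/\log N$ increases to $\int_{\mathbb R\setminus Z}P(t-u)du\ge\theta$. By Dini's theorem the convergence is uniform on $[-2T,2T]$. Hence
$$\int_{-k}^ke^{-2\Lambda_N}\lesssim N^{-2\theta+o(1)}+k^{1+\gamma}N^{-1+2\eta}.$$
The condition on $s$ says that $k^{1+\gamma}\le n^{1/2-\theta}$. Since $\eta$ is arbitrary,
$$\int_{-k}^ke^{-2\Lambda_N}\le n^{-\theta+o(1)}.\tag{8}$$
As $k^{-2s}=n^{-\theta}$, Proposition 1 gives the upper bound.

*Lower bound.* Let $t$ attain the infimum which defines $\theta$, and fix $\eta>0$. Since $\lambda(\partial Z)=0$, there is a compact set $K$ in the interior of $Z$ with $\int_{\mathbb R\setminus K}P(t-u)du\le\theta+\eta$. Fix $h\in(0,1]$ so small that
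$$K+[-2h,2h]\subset Z,\qquad e^{2\nu h}(\theta+\eta)\le\theta+2\eta .$$
Put $M:=\frac12\log n$, and apply Lemma 2 with $w=M\,\mathbb 1_{[t-M,t+M]\setminus K}$. Then $\ell\le(\theta+\eta)M$. Using (iii) for $|y-t|\le h$ we get
$$\|\delta_1\|^2\gtrsim n^{-\theta-2\eta}.$$

Let $\chi$ be a fixed smooth function which equals $1$ on $K+[-h,h]$ and is supported in $Z$. Let $\delta'$ be the function with Fourier transform $(1-\chi(y))D(iy)$. Since $\chi\varphi=0$, we have $\delta\star q=\delta'\star q$.

If $\chi(y)\neq1$, then either $\widetilde w(y)=M$ or $|y-t|>M-1$. In both cases (ii) gives, for large $n$,
$$|D^{(j)}(iy)|\lesssim M^je^{-M}e^{-(y-t)^2/4}.$$
Fix an integer $r\ge\beta+2$. Integrating by parts $r$ times yields $|\delta'(v)|\lesssim M^rn^{-1/2}(1+|v|)^{-r}$. The tail assumption on $\log U$ then implies
$$|\delta\star q|(v)\lesssim M^rn^{-1/2}(1+|v|)^{-\beta}\lesssim M^rn^{-1/2}(p_0\star q)(v),$$
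where $p_0$ is taken from Lemma 1 with parameter $1/2$.

Put $\delta_2:=M^{-r-1}\delta_1$. By (i) and (iii), $|\delta_2|\le p_0$ and $|\delta_2|_s\le\sqrt L/2$ for large $n$. Moreover $n\int(\delta_2\star q)^2/(p_0\star q)\lesssim M^{-2}$. Lemma 1 gives $\mathcal R_n\gtrsim M^{-2r-2}n^{-\theta-2\eta}$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 4.** For $c=1$ the loss is the squared $\mathbb L^2(\mathbb R)$-distance between densities $p$ of $\log X$.

Suppose that $Z$ contains an interval. Then there is a real Schwartz function $\delta\ne0$ whose Fourier transform is supported in $Z$. It satisfies $\int\delta=0$ and $\delta\star q=0$. For a sufficiently wide Cauchy density $p_0$ and small $\epsilon$, both $p_0\pm\epsilon\delta$ belong to the class. They generate the same data, so $\mathcal R_n$ is bounded away from zero.

Now suppose that $Z$ has empty interior, and fix $\eta>0$. The Sobolev constraint allows us to choose a Gaussian density $K$ with $\|p-K\star p\|_2\le\eta$ throughout the class.

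The functions $h\star q$, with $h$ a real Schwartz function, are dense in $C_0(\mathbb R)$. Indeed, if a finite signed measure annihilates them, its Fourier transform vanishes wherever $\varphi\neq0$. This set is dense, so the measure is zero, and the Hahn–Banach theorem applies. Choose $h$ with $\|K-h\star q\|_\infty\le\eta$ and put
$$\widetilde p:=\frac1n\sum_{j=1}^nh(\cdot-\log Y_j),\qquad\widehat p:=\widetilde p\,\mathbb 1_{\{\widetilde p>4\eta\}}.$$
Then $\|\mathbb E\widetilde p-K\star p\|_\infty\le\eta$. Fourier inversion gives $\mathbb E\|\widetilde p-\mathbb E\widetilde p\|_\infty\le C_hn^{-1/2}$. Hence $\|\widetilde p-K\star p\|_\infty\le2\eta$ with probability tending to one, uniformly in $p$.

On this event, $K\star p>2\eta$ wherever $\widetilde p>4\eta$, and $K\star p\le6\eta$ elsewhere. In both cases $(\widehat p-K\star p)^2\le6\eta\,K\star p$, so $\|\widehat p-K\star p\|_2^2\le6\eta$. Outside the event we use $\|\widehat p\|_2\le\|h\|_2$. Thus $\limsup_n\mathcal R_n\le12\eta+2\eta^2$, and $\eta$ is arbitrary. ∎

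## Appendix C. Proofs of Section 3

**Proof of Theorem 5.** Changing one observation changes $\xi(t)$ by at most $1/n$, and $\mathbb E\xi(t)\le1/(2\sqrt n)$. The bounded differences inequality gives
$$\mathbb P(N\xi(t)>1)\le\mathbb P\Big(\xi(t)-\mathbb E\xi(t)>\frac{\log n}{2\sqrt n}\Big)\le e^{-(\log n)^2/2}.$$
With the stated probability, $N\xi(j)\le1$ for all integers $|j|\le n$. By (2) we then have $N\xi\le e^\nu$ on $[-n,n]$.

By (7), for $|t|\le n$ the value $\mathcal M_c[f](t)$ lies in the closed disc with centre $\widehat F_N(t)$ and radius $Be^{-\Lambda_N(t)}$. The thresholded value is the projection of $0$ onto this disc. Its distance from $\mathcal M_c[f](t)$ is therefore at most
$$\min\big(|\mathcal M_c[f](t)|,\ 2Be^{-\Lambda_N(t)}\big).$$
Plancherel's identity completes the proof. ∎

**Proof of Corollary 4.** Theorem 5 applies for all large $n$, uniformly over $m\le L$, and its exceptional probabilities are summable. For fixed $k$, (3) gives $B^2\int_{-k}^ke^{-2\Lambda_N}\to0$. Almost sure convergence follows from the Borel–Cantelli lemma.

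We always have $|\widehat F_N|\le N/2$, and hence $\|\check f\|^2_{x^{2c-1}}\le n^2$. The exceptional event therefore contributes $O(1/n)$ to the risk, uniformly over $\mathbb D^s_c(L)$.

Let $k=k_{n^{1/(3s+6)}}$. Since $\Lambda_{N'}\le\frac12\log N'$ for every $N'\ge1$, we have $k\le n^{1/(6s+12)}$, so that $1/n=o(k^{-2s})$. For large $n$ we have $N\ge n^{1/3}$, and (3) gives $\Lambda_N\ge(s+2)\log k$ on $[-k,k]$. The proof of Corollary 2 shows that $B=O(k)$. At this $k$, the bound of Theorem 5 is thus at most $Lk^{-2s}/(2\pi)+O(k^{-2s-1})$. This proves the displayed inequality, and the upper bounds of Corollaries 1–3 follow from it as they did from Theorem 1.

In the setting of Theorem 3, we take $k=n^{\theta/(2s)}\le n$ in Theorem 5 and apply (8). ∎

## References

[1] L. Aizenberg, *Carleman's Formulas in Complex Analysis*, Kluwer, 1993.

[2] D. Belomestny, A. Goldenshluger, Nonparametric density estimation from observations with multiplicative measurement errors, arXiv:1709.00629.

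[3] D. Belomestny, A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, arXiv:1907.11024.

[4] S. Brenner Miguel, Multiplicative deconvolution estimator based on a ridge approach, arXiv:2108.01523.

[5] S. Brenner Miguel, F. Comte, J. Johannes, Spectral cut-off regularisation for density estimation under multiplicative measurement errors, arXiv:2009.10547.

[6] S. Brenner Miguel, J. Johannes, M. Siebel, Multiplicative deconvolution under unknown error distribution, arXiv:2308.08423.

[7] C. Butucea, A. B. Tsybakov, Sharp optimality for density deconvolution with dominating bias, arXiv:math/0409471.

[8] L. Devroye, Consistent deconvolution in density estimation, Canad. J. Statist. 17 (1989) 235–239.

[9] L. Ehrenpreis, Solution of some problems of division IV, Amer. J. Math. 82 (1960) 522–588.

[10] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

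[11] E. Gassiat, S. Le Corff, L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, arXiv:2006.14226.

[12] A. Goldenshluger, T. Kim, Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation, arXiv:2101.02491.

[13] P. Hall, A. Meister, A ridge-parameter approach to deconvolution, Ann. Statist. 35 (2007) 1535–1558.

[14] A. Meister, Deconvolving compactly supported densities, Math. Methods Statist. 16 (2007) 63–76.

[15] A. Meister, *Deconvolution Problems in Nonparametric Statistics*, Springer, 2009.

[16] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

[17] L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation, BIT 60 (2020) 901–915.
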